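# True identification of change points without a search space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng, Lee and Lee (2018) proposed a non-convex fused penalty whose local solutions identify the change points of a parametric model, provided that they lie in a prescribed search space. Their bound on the location error exceeds $\sqrt n$ observations. We give an explicit penalty that needs no search space. The observations are independent, the parameter set is compact and convex, and curvature and moment conditions are assumed. For a fixed configuration and any prescribed $r_n\to\infty$, the penalty can be tuned so that, with probability tending to one, every local minimizer has the true number of change points, location errors at most $r_n$, and oracle efficiency. A finite-sample version under exponential moments allows many changes and small jumps. If the $k$ jumps have comparable size $\delta$ and the regimes have comparable lengths exceeding a large multiple of $\delta^{-2}\log n$, tuning adapted to these quantities gives the location error $O(\delta^{-2}\log(k+2))$. Under a smoothness condition, no separable fused penalty achieves true identification with error $O(\sqrt n)$.

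*Keywords:* change point; local minimizer; localization rate; penalized likelihood

## 1. Introduction

Change points can be estimated by giving each observation its own parameter and penalizing successive differences. The LASSO penalty produces false changes, particularly between jumps in the same direction [10], and so requires post-processing [6]. Non-convex penalties can remove these changes, but they admit many local solutions. A guarantee for one unspecified solution says little about the one that is computed.

Ng, Lee and Lee [8] therefore introduced the *true identification property*: all local solutions should consistently estimate the number, locations and sizes of the changes. Their Theorem 3.2 states this property for modified bridge and modified unbounded penalties, with a fixed number of fixed jumps. It covers only the local solutions in a search space that excludes short regimes and small increments. For some $\beta>1/2$, the location error is $O_p(n^{\beta+\varepsilon})$ observations and the parameter error is $O_p(n^{\beta+\varepsilon-1})$.

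Much better rates are known for global optimizers and multiscale procedures. See [4] for parametric likelihoods and [2,13,14] for changes in mean. For $k$ Gaussian mean changes of size $\delta$ and spacing $\Delta$, detection requires $\delta^2\Delta\gtrsim\log(n/\Delta)$, and the optimal order of the largest location error is $\delta^{-2}\log(k+1)$ [13].

Results on local solutions mostly concern least squares. The penalties of [7] preserve convexity and recover sufficiently large jumps. The envelopes of [1] can convexify a least-squares criterion through an implicitly defined penalty. Risk bounds for local optima with respect to combinatorial expansion moves are given in [3]. We know of no earlier result giving the true number of changes and the optimal location rate at every ordinary local minimizer of a general penalized likelihood.

This paper provides such a result. In the fixed-configuration setting of [8], and under the conditions of Section 2.1, it improves their Theorem 3.2 in three ways.

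- The search space is removed.
- The location error is reduced to any prescribed $r_n\to\infty$.
- Every local minimizer is asymptotically equivalent to the oracle maximum likelihood estimator.

A finite-sample theorem allows the number of changes to grow and their sizes to vanish. With comparable jumps, comparable regime lengths and suitable tuning, it attains the optimal location rate above when $\delta^2\Delta\gtrsim\log n$. The penalty has to be changed to obtain these rates: we show that separable penalties, including the modified penalties of [8], face a $\sqrt n$ barrier.

Section 2 introduces the model and the penalty. Section 3 states the results, Section 4 discusses computation, and Section 5 records the limitations. Optimality conditions are derived in Appendix A and the theorems are proved in Appendix B.

## 2. Change-point problems

### 2.1. Model specification

Let $X_1,\dots,X_n$ be independent, with densities $f(\cdot;\theta_i^0,\phi_0)$. The parameter $\theta_i^0\in\Theta\subset\mathbb R^p$ may change, while $\phi_0\in\Phi\subset\mathbb R^q$ is a common nuisance parameter. Intervals of indices are sets of integers.

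There are indices $0=\tau_0<\tau_1<\dots<\tau_{k+1}=n$ such that $\theta_i^0=\vartheta_j$ on the regime $J_j=(\tau_{j-1},\tau_j]$. Put

$$
\delta_j=\|\vartheta_{j+1}-\vartheta_j\|>0,\qquad \Delta=\min_j|J_j|,\qquad \bar\Delta=\max_j|J_j|.
$$

Write $\omega=(\theta,\phi)$, $\omega_0^{(j)}=(\vartheta_j,\phi_0)$ and $\ell_i(\omega)=-\log f(X_i;\omega)$. Assume that $\ell_i$ is three times continuously differentiable near $\Theta\times\Phi$, and define

$$
F_i=\sum_{s=1}^3\sup_{\omega\in\Theta\times\Phi}\|\nabla^s\ell_i(\omega)\|,\qquad
L_j(\omega)=\mathbb E\{\ell_i(\omega)-\ell_i(\omega_0^{(j)})\}\quad(i\in J_j).
$$

We use the following conditions.

**(R1)** The set $\Theta\times\Phi$ is compact and convex, with diameter at most $D$, where $D\ge1$. It contains the ball of radius $\rho>0$ about each $\omega_0^{(j)}$.

**(R2)** For some $m>0$, all $j$ and all $\omega\in\Theta\times\Phi$,
$$
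\nabla^2_{\theta\theta}L_j(\omega)\succeq mI,\qquad
\langle\nabla L_j(\omega),\omega-\omega_0^{(j)}\rangle\ge m\|\omega-\omega_0^{(j)}\|^2 .
$$

**(R3)** $\mathbb E\exp(F_i/M)\le2$ for all $i$.

For fixed configurations, (R3) can be replaced by a polynomial moment condition.

**(R3′)** $\mathbb EF_i^s\le M^s$ for all $i$ and some $s>44$.

We call $p,q,D,\rho,m,M$ the model constants. The first inequality in (R2) is the curvature condition of [8]. The second follows from the first when there is no nuisance parameter. Otherwise it is an additional assumption, as is convexity in (R1). Our moment conditions replace the uniform partial-sum assumption of [8].

Examples include minimal exponential families on compact convex sets of interior natural parameters, the logistic location family, and the normal family with changing mean and unknown common variance bounded away from zero.

### 2.2. Penalized likelihood estimation

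For $\theta\in\Theta^n$, let $\xi_i=\theta_{i+1}-\theta_i$ and $u_i=\|\xi_i\|$. Set $u_i=0$ outside $[1,n-1]$. An index $i$ is a *change point* of $\theta$ if $u_i>0$. For an interval $I$, let $V_I=\sum_{i\in I}u_i$.

Given positive numbers $b,U,\gamma,K,\mu,\lambda$ and a positive integer $h$, define

$$
\Omega(u)=\gamma\mu\{e^{K\min(u,U)}-1\},\qquad P(u)=\lambda u-\int_0^u\Omega(z)\,dz .
$$

The criterion is

$$
Q(\theta,\phi)=\sum_{i=1}^n\ell_i(\theta_i,\phi)+\sum_{i=1}^{n-1}P(u_i)+\gamma\sum_{|I|=h}\min(V_I,b).
\tag{2.1}
$$

The last sum runs over all intervals of $h$ integers, which we call *windows*. A local minimizer always means a local minimizer over the whole of $\Theta^n\times\Phi$. At least one exists, by continuity and compactness.

The two penalty terms have different roles. Windows containing a large jump are saturated. The last term therefore charges the slope $\gamma\min(d,h)$ for a new small change at distance $d$ from that jump. This slope outweighs the accumulated noise, but it is weaker than the signal from $d$ misallocated observations. It confines the estimated changes to short clusters around the true ones. The curvature of $P$ then makes a cluster with two or more changes unstable.

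Several ingredients have precedents. Capping comes from the capped $\ell_1$ penalty [16], and concave functions of group sums occur in [5]. Overlapping windows of differences are used in a convex penalty in [11]. Negative curvature is used to exclude local solutions in [9] and in Theorem 3.4 of [8].

### 2.3. Tuning parameters

The localization radius will be

$$
r=K\gamma\mu e^{KU}.
$$

For a constant $A$ and a noise level $x\ge1$, consider the following conditions.

**(T1)** $4b\le U\le2D$, $\ 2b\le\delta_j\le U/2$ for all $j$, $\ \gamma\le b^2/(AU)$, $\ K\ge AU/\gamma^2$, and $\mu\ge1$.

**(T2)** $\gamma h\ge A(x\bar\Delta)^{1/2}$.

**(T3)** $\max\{KU^2r,\ A\gamma h^2/\Delta,\ A\gamma^{-1}(U^2x^2\bar\Delta)^{1/3}\}\le\lambda\le\gamma h$.

These conditions relate the tuning to the true model. They place no restriction on the local minimizer.

## 3. Main results

### 3.1. True identification property

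When an estimate has $k$ change points, denote them by $\hat\tau_1<\dots<\hat\tau_k$, and let $\hat\omega^{(j)}$ be its parameter value on the $j$th estimated regime.

**Theorem 3.1.** *Assume (R1)–(R3). There are $A_0$ and $C$, depending only on the model constants, with the following property. Let $A\ge A_0$, $\alpha\in(0,1)$ and $x=\log(2n/\alpha)$. Suppose that (T1)–(T3) hold and*

$$
\gamma^2\mu\ge A^3\log\{2(k+1)/\alpha\}.
\tag{3.1}
$$

*Then, with probability at least $1-\alpha$, the following hold simultaneously.*

*(i) Some local minimizer of $Q$ has exactly the change points $\tau_1,\dots,\tau_k$.*

*(ii) Every local minimizer of $Q$ has exactly $k$ change points.*

*(iii) Every local minimizer satisfies*
$$
\max_j|\hat\tau_j-\tau_j|\le r,\qquad
\sum_{j=1}^{k+1}|J_j|\,\|\hat\omega^{(j)}-\omega_0^{(j)}\|^2\le C(k+1)\Big(x+\frac{\lambda^2}{\Delta}\Big).
$$

**Corollary 3.1.** *Assume (R1)–(R3) and $\delta\le\delta_j\le R\delta\le D$ for all $j$, where $R\ge1$. There is $C_R$, depending only on $R$ and the model constants, such that if*

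$$
\delta\Delta\ge C_R\{\bar\Delta\log(2n/\alpha)\}^{1/2},
\tag{3.2}
$$

*then the tuning can be chosen so that Theorem 3.1 holds with*
$$
r\le C_R\,\delta^{-2}\log\{2(k+1)/\alpha\}.
$$
*This tuning depends on $n,\alpha,k,\delta,R,\bar\Delta$ and the model constants.*

If $\bar\Delta/\Delta$ is bounded, (3.2) reads $\delta^2\Delta\gtrsim\log(n/\alpha)$. Thus $k$ may be of order $n/\log n$. For fixed $\alpha$ and $\Delta\le n^{1-\varepsilon}$, this condition and the location bound both have the optimal Gaussian orders recalled in Section 1.

### 3.2. Fixed configurations and estimation bias

In the setting of [8], the tuning needs no knowledge of the configuration. Let $(\tilde\omega^{(j)})$ be the oracle maximum likelihood estimator, which minimizes

$$
\mathcal L(\theta^{(1)},\dots,\theta^{(k+1)},\phi)=\sum_j\sum_{i\in J_j}\ell_i(\theta^{(j)},\phi).
$$

**Theorem 3.2.** *Assume (R1), (R2) and (R3′). Let $k$ and the $\omega_0^{(j)}$ be fixed, with $\liminf\Delta/n>0$. Given $r_n\to\infty$ with $r_n\le n$, put $a=(\log r_n)^{1/8}$ and*

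$$
U=2D,\quad b=a^{-1},\quad\gamma=a^{-3},\quad K=\mu=a^7,\quad h=\lceil n^{3/5}\rceil,\quad\lambda=n^{2/5}.
$$

*With probability tending to one, assertions (i) and (ii) of Theorem 3.1 hold, and every local minimizer satisfies*

$$
\max_j|\hat\tau_j-\tau_j|\le r_n,\qquad \max_j\|\hat\omega^{(j)}-\tilde\omega^{(j)}\|\le C'n^{-3/5},
$$

*where $C'$ does not depend on $n$.*

In particular, any selection of local minimizers has the same root-$n$ limit distribution as the oracle estimator.

### 3.3. Limits of penalties on the increments

In this subsection, $X_i\sim N(\theta_i^0,1)$, $\Theta=[-1,3]$, and $n$ is a multiple of three.

**Theorem 3.3.** *(i) Let the means be $0,1,2$ on the successive thirds of the sample. Consider a finite separable penalty $\sum_iP_n(u_i)$, where $P_n$ has right derivative $\lambda_n^*\in[0,\infty]$ at zero. Suppose that on $[1/2,3/2]$ it is nondecreasing and twice continuously differentiable, with $|P_n'|+|P_n''|=o(n)$ uniformly.*

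*Suppose that, for some $B$ and with probability tending to one, there is a local minimizer with exactly two change points, located within $B\sqrt n$ of $n/3$ and $2n/3$, and with increments in $(1/2,3/2)$. Then for every $B'>0$, with probability tending to one, some local minimizer has its first change point at $n/3+\lfloor B'\sqrt n\rfloor$.*

*(ii) Consider any penalty $\mathcal P_n(u_1,\dots,u_{n-1})$ such that, for each $n$,*
$$
\mathcal P_n(u)=\mathcal P_n(0)+\sum_iw_{n,i}u_i+o(\|u\|)\qquad(u\to0).
$$
*Suppose that a constant local minimizer exists with probability tending to one when $\theta^0=0$. Then the same is true whenever $\theta^0$ vanishes outside the middle third and $\sum_i|\theta_i^0|=O(\sqrt n)$.*

The smoothness condition in (i) covers the LASSO, SCAD, bridge and both modified penalties, with the tuning used in [8]. Part (ii) shows that, in its class of penalties, (3.2) cannot be weakened by more than the logarithmic factor when $\bar\Delta\asymp n$.

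## 4. Algorithm

The penalty in (2.1) is concave in $(u_i)$. At a current estimate, define

$$
W_i=\gamma\,\#\{\text{windows }I\ni i:V_I<b\},\qquad w_i=\lambda-\Omega(u_i)+W_i .
\tag{4.1}
$$

Running sums give all these weights in $O(n)$ operations. The local linear approximation of [17] majorizes $Q$ by a fused LASSO criterion with weights $w_i$. The quadratic approximation used in [8] can then be applied, and its Hessian in $\theta$ remains block tridiagonal.

Lemmas B.3–B.8 use only the first-order condition (A.1). On the event constructed in the proof of Theorem 3.1, every point satisfying that condition therefore has all its changes within $r$ of true ones, with at least one near each. If it has more than $k$ changes, the proof shows that (A.3) fails for some estimated regime. A small shift of that regime then decreases $Q$.

## 5. Concluding remarks

True identification can hold over the entire parameter space, at location rates previously known for global and multiscale methods.

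Some restrictions remain. Corollary 3.1 needs comparable jumps and is not adaptive. The tuning in Theorem 3.2 depends on the prescribed $r_n$, so we do not claim an $O_p(1)$ error for a single tuning sequence. The constants are large and are not practical recommendations. We have not bounded the number of iterations in Section 4 or studied numerical performance.

## Appendix A: Conditions for local solutions

Fix a point $(\hat\theta,\hat\phi)$. The quantities $\xi_i,u_i,V_I,W_i,w_i$ refer to this point. Under (T1)–(T3) with large $A$, all $w_i$ are positive; see (B.2). Write

$$
\hat\omega_i=(\hat\theta_i,\hat\phi),\qquad g_i=\nabla_\theta\ell_i(\hat\omega_i),\qquad S_i=\sum_{s\le i}g_s,\qquad S_0=0 .
$$

The partial-sum conditions below are weighted versions of those in Appendix A of [8].

**Proposition A.1.** *Let $(\hat\theta,\hat\phi)$ be a local minimizer. For every feasible $(\theta',\phi')$, with $\omega_i'=(\theta_i',\phi')$ and increment norms $u_i'$,*

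$$
\sum_i\langle\nabla\ell_i(\hat\omega_i),\hat\omega_i-\omega_i'\rangle+\sum_iw_i(u_i-u_i')\le0 .
\tag{A.1}
$$

*Suppose also that all $\hat\theta_i$ are interior points of $\Theta$. Then*

$$
S_n=0,\qquad\|S_i\|\le w_i,\qquad S_i=w_i\xi_i/u_i\quad\text{if }u_i>0 .
\tag{A.2}
$$

*Furthermore, let $t,t'$ be neighbouring change points, in either order, with $u_t,u_{t'}<U$. Let $I$ be the estimated regime between them and $\beta$ the angle between $\xi_t$ and $\xi_{t'}$. Then $w_t\sin\beta\le\|S_t-S_{t'}\|$, and*

$$
\Omega'(u_t)\cos^2\beta\le\sum_{i\in I}F_i+\frac{w_t\sin^2\beta}{u_t}.
\tag{A.3}
$$

**Proof.** In each term $\min(V_I,b)$, keep the branch $V_I$ if $V_I<b$ at $\hat\theta$, and the branch $b$ otherwise. The resulting function $\tilde Q$ majorizes $Q$ and agrees with it at the given point. Hence that point also minimizes $\tilde Q$ locally.

The derivative of $\tilde Q$ towards $(\theta',\phi')$ is nonnegative. Convexity of the norm then gives (A.1). Translating $\hat\theta_1,\dots,\hat\theta_i$ by an arbitrary small vector in (A.1) gives (A.2). By (A.2), $w_t\sin\beta$ is the distance from $S_t$ to the line spanned by $S_{t'}$, so it is at most $\|S_t-S_{t'}\|$.

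Finally, shift the level on $I$ by $z\xi_{t'}/u_{t'}$. The second derivative of $\tilde Q$ at $z=0$ is nonnegative, and it is at most

$$
\sum_{i\in I}F_i-\Omega'(u_{t'})-\Omega'(u_t)\cos^2\beta+w_t\sin^2\beta/u_t .
$$

This proves (A.3). □

**Proposition A.2.** *Suppose that all $\hat\theta_i$ are interior and that $(\hat\theta,\hat\phi)$ minimizes $Q$ locally among points having no change points other than those of $\hat\theta$. If no window has $V_I=b$, and $\|S_i\|<w_i$ whenever $u_i=0$ and $1\le i<n$, then it is a local minimizer.*

**Proof.** Near the point, $Q=\tilde Q$. Translating all the levels shows that $S_n=0$. In the coordinates $(\theta_1,\xi_1,\dots,\xi_{n-1},\phi)$, the likelihood term therefore has gradient $-S_i$ with respect to $\xi_i$.

Take a nearby point and set to zero the increments that vanish at $\hat\theta$. By continuity and the strict inequalities, this does not increase $Q$. The resulting point belongs to the restricted set. □

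**Remark A.1.** The same arguments apply to the points considered in Theorem 3.3. At a vanishing increment, $|S_i|$ must be at most the slope $\lambda_n^*$ or $w_{n,i}$. Strict inequalities, together with restricted local minimality, are sufficient.

## Appendix B: Proofs of the main theorems

### B.1. Conventions

The letter $C$ denotes constants depending only on the model constants, and never on $A$. We take $A$ sufficiently large in terms of these constants. Put

$$
\Lambda=\gamma h,\qquad\kappa=\gamma/(AU),\qquad\eta=A^{-1/3}.
$$

Conditions (T1)–(T3) give $\gamma\le\min(1,b/A)$ and

$$
\Delta\ge Ah,\qquad
\max\Big\{x,\ \frac{\Lambda^2}{\Delta},\ \frac{x^2\bar\Delta}{(\kappa\lambda)^2}\Big\}\le\frac{\gamma\lambda}{A}.
\tag{B.1}
$$

The bound on $x$ uses $x\le\Lambda^2/\Delta$, which follows from (T2). Since $\bar\Delta\ge A\lambda/\gamma$, (B.1) also gives $\kappa\lambda\ge Ax$. In particular, $\Lambda\ge1$ and $\Delta\ge x$. Since $KU\ge1/\kappa$,

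$$
\Omega(u)+\gamma\mu\le r/K\le\kappa\lambda,\quad
Ur\le\lambda,\quad \mu\le r\le h,\quad
(1-\kappa)\lambda\le w_i\le2\Lambda .
\tag{B.2}
$$

For $i\in J_j$, let $N_i(\omega)=\nabla\ell_i(\omega)-\nabla L_j(\omega)$. For an interval $I$ inside a true regime, define

$$
\mathcal N(I)=\sup_\omega\Big\|\sum_IN_i(\omega)\Big\|+\sup_\omega\Big\|\sum_I\nabla N_i(\omega)\Big\|+\Big|\sum_I(F_i-\mathbb EF_i)\Big| .
$$

Call $I$ *anchored* if it begins at $\tau_j+1$ or ends at $\tau_j$ for some $1\le j\le k$. For a sufficiently large constant $C_0\ge1$, depending only on the model constants, let $\mathcal G$ be the event that

$$
\mathcal N(I)\le C_0(\sqrt{x|I|}+x)\quad\text{for all such }I,
\tag{B.3}
$$

$$
\mathcal N(I)\le\gamma(|I|+\mu)/A\quad\text{for all anchored }I.
\tag{B.4}
$$

By (T2), inequality (B.3) implies $\mathcal N(I)\le C\Lambda/A$. Lemma B.1 bounds the probability of $\mathcal G$. The rest of the proof of Theorem 3.1 is deterministic on $\mathcal G$, and uses the moment condition only through $\mathbb EF_i\le M$.

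Given $\hat\phi$, let $\vartheta_j^*$ minimize $L_j(\cdot,\hat\phi)$ over $\Theta$, and put $\delta_j^*=\|\vartheta_{j+1}^*-\vartheta_j^*\|$. For a true change point $\tau$ and reference levels $c_-,c_+$, define

$$
\mathcal E(d)=\sum_{s=1}^d\big(\|\hat\theta_{\tau+1-s}-c_-\|^2+\|\hat\theta_{\tau+s}-c_+\|^2\big),\qquad 1\le d\le\Delta .
$$

### B.2. Proofs

**Proof of Theorem 3.1(i).** Minimize $Q$ over the convex set of points that are constant on each true regime. Denote the resulting levels by $c_j$. Inequality (A.1) holds for comparison points in this set, so Lemma B.3 applies. Replacing the single level $c_j$ by $\vartheta_j^*$ in (A.1) gives

$$
m|J_j|\,\|c_j-\vartheta_j^*\|\le4\Lambda+\mathcal N(J_j).
$$

Thus $\|c_j-\vartheta_j^*\|\le C\gamma/A$. The levels are interior and all $k$ increments exceed $b$.

Let $d_i$ be the distance from $i$ to the nearest true change point, with $d_i=\infty$ if $k=0$. Then $W_i=\gamma\min(d_i,h)$. Stationarity in the levels, and $Kb\ge1$, give

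$$
S_n=0,\qquad \|S_{\tau_j}\|=\lambda-\Omega(u_{\tau_j})\le\lambda-\gamma\mu .
$$

Within a regime, $S_i$ differs from the linear interpolation of its endpoint values by a centred partial sum of the noise. This difference is always at most $C\Lambda/A$. If $d_i\le h$, it is also at most $\gamma(d_i+\mu)/A+C(d_i/h)\Lambda/A$. Hence, at every vanishing increment,

$$
\|S_i\|\le\lambda-\gamma\mu+C\gamma\{\min(d_i,h)+\mu\}/A<w_i .
$$

Proposition A.2 completes the proof. □

**Proof of Theorem 3.1(ii).** Take any local minimizer. By Lemma B.7, all its change points lie within $h/2$ of true ones. This settles the case $k=0$.

Otherwise fix $\tau=\tau_j$, and consider the cluster of estimated changes near it. By Lemmas B.3, B.5 and B.7, its increment norms have sum between $3b/2$ and $U$, and each is smaller than $U$. In particular, the cluster is nonempty. Let $u^*$ be its largest increment norm. By Lemma B.8, the cluster lies within distance $d_*$ of $\tau$, where

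$$
\mu\le d_*\le C\Omega'(u^*)/A\le Cr/A\le r.
\tag{B.5}
$$

Suppose that it contains at least two changes. For each change $t$ in it, choose a neighbour $t'$ in it.

Cut the regime between $t$ and $t'$ at $\tau$ if necessary. On each resulting interval $I$, the estimate is constant and the expected $\theta$-score has norm at most $CU$. Thus $I$ contributes at most $CU|I|+\mathcal N(I)$ to $\|S_t-S_{t'}\|$. Each such $I$ is anchored or is a difference of two anchored intervals of length at most $d_*$. Therefore (B.4) gives

$$
\|S_t-S_{t'}\|\le CUd_*,\qquad\sum_{\tau-d_*<i\le\tau+d_*}F_i\le Cd_* .
\tag{B.6}
$$

In Proposition A.1 we consequently have $\sin\beta\le CUd_*/\lambda\le C/A$. It follows from (A.3) that

$$
\Omega'(u_t)\le Cd_*+\frac{4\|S_t-S_{t'}\|^2}{\lambda u_t}.
\tag{B.7}
$$

*Case 1: $u^*\ge1/K$.* Apply (B.7) at the largest increment. By (B.6) and $KU^2r\le\lambda$,

$$
\Omega'(u^*)\le Cd_*+CKU^2d_*^2/\lambda\le Cd_* .
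$$

This contradicts (B.5) for large $A$.

*Case 2: $u^*<1/K$.* Now $\Omega'(u_t)\ge\Omega'(u^*)/e\ge Ad_*/C$ for every $t$ in the cluster. Hence (B.7) gives

$$
\|S_t-S_{t'}\|^2\ge\lambda u_td_* .
\tag{B.8}
$$

We also have $\mathcal N(I)^2\le Cx\sum_{i\in I}(1+F_i)$. For $|I|\ge x$, this follows from (B.3). For $|I|<x$, multiply the bound $\mathcal N(I)\le2C_0x$ by the trivial bound $\mathcal N(I)\le2\sum_I(F_i+M)$.

Sum (B.8) over the cluster. Each intermediate regime occurs at most twice, so (B.6) yields

$$
\lambda bd_*\le C(U^2d_*^2+xd_*).
$$

However, $U^2d_*\le\lambda/K\le\lambda b/A$ and $x\le\lambda b/A$. This is again a contradiction. Each cluster therefore consists of exactly one change. □

**Proof of Theorem 3.1(iii).** The location bound follows from (B.5). Every estimated jump exceeds $b$, so $W_{\hat\tau_j}=0$ and $\|S_{\hat\tau_j}\|\le\lambda$. The $\theta$-score summed over an estimated regime thus has norm at most $2\lambda$. The total $\phi$-score vanishes because $\hat\phi$ is interior by Lemma B.3.

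The observations between $\tau_j$ and $\hat\tau_j$ form an anchored interval of length at most $r$. At either $\hat\omega^{(j)}$ or $\hat\omega^{(j+1)}$, their summed gradient has norm at most $CUr\le C\lambda$, by Lemma B.3 and (B.4). Consequently, at the estimated levels,

$$
\|\nabla_{\theta^{(j)}}\mathcal L\|\le C\lambda,\qquad\|\nabla_\phi\mathcal L\|\le Ck\lambda .
\tag{B.9}
$$

Put $e_j=\|\hat\omega^{(j)}-\omega_0^{(j)}\|$. Take the inner product of $\nabla\mathcal L$ with the estimation error. Conditions (R2) and (B.3) give

$$
m\sum_j|J_j|e_j^2\le C\sum_j\big(\lambda+\sqrt{x|J_j|}\big)e_j .
\tag{B.10}
$$

The Cauchy–Schwarz inequality finishes the proof. □

**Proof of Corollary 3.1.** Take $A=A_0$, $y=\log\{2(k+1)/\alpha\}\le x$, and

$$
b=\frac\delta2,\quad U=2R\delta,\quad\gamma=\frac{b^2}{AU},\quad K=\frac{AU}{\gamma^2},\quad\mu=\frac{A^3y}{\gamma^2},\quad
h=\Big\lceil\frac{A\sqrt{x\bar\Delta}}{\gamma}\Big\rceil,\quad\lambda=\gamma h .
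$$

Then (T1), (T2) and (3.1) hold. Up to factors depending on $A$ and $R$, we have $\gamma\asymp\delta$, $KU\asymp1$, $r\asymp y/\delta^2$ and $\lambda\asymp\sqrt{x\bar\Delta}$.

The middle requirement in (T3) is $Ah\le\Delta$, which follows from (3.2). The other two hold when $\delta^2\bar\Delta/x$ is sufficiently large, and this also follows from (3.2). □

**Proof of Theorem 3.2.** Fix a sufficiently large $A$ and put $x=n^{1/11}$. We have

$$
r=a^{11}e^{2Da^7}=r_n^{o(1)},\qquad\gamma^2\mu=a\to\infty,\qquad\gamma h=n^{3/5-o(1)} .
$$

The three lower bounds in (T3) are $n^{o(1)}$, $n^{1/5+o(1)}$ and $n^{13/33+o(1)}$, and $13/33<2/5$. Also $\sqrt{x\bar\Delta}\le n^{6/11}$. Thus (T1)–(T3) hold for large $n$. By Lemma B.1, $\mathbb P(\mathcal G)\to1$, and the preceding deterministic proofs apply.

By (B.10), all local minimizers are uniformly consistent. The oracle estimator satisfies (B.10) with $\lambda=0$, by its first-order condition in the direction of the truth. Condition (R2) implies $\nabla^2L_j(\omega_0^{(j)})\succeq mI$. By continuity and (B.3), $\nabla^2\mathcal L\succeq cnI$ on a fixed ball about the truth, for some $c>0$ and all large $n$.

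The gradient of $\mathcal L$ vanishes at the oracle estimator. Hence (B.9) bounds the distance between the two estimators by $C'\lambda/n=C'n^{-3/5}$. □

**Proof of Theorem 3.3.** (i) For large $n$, the equation $a_n=1-3P_n'(a_n)/n$ has a solution $a_n\to1$. Put $p_n=P_n'(a_n)$. The levels $c^0=(1-a_n,1,1+a_n)$ are stationary for the noiseless criterion with the true change points.

Consider change points $t_1,t_2$ within a fixed multiple of $\sqrt n$ of the truth. On the convex set of levels with increments in $[1/2,3/2]$, the restricted criterion has Hessian at least $(n/3-o(n))I$. Its gradient at $c^0$ is $O_p(\sqrt n)$. Its unique minimizer is therefore $c^0+O_p(n^{-1/2})$ and is interior. At this minimizer,

$$
S_{t_1}=p_n+o_p(\sqrt n),\qquad S_{t_2}=p_n+o_p(\sqrt n),\qquad\max_i|S_i|\le p_n+O_p(\sqrt n).
\tag{B.11}
$$

The last bound follows by comparison with the noiseless partial sums, which lie in $[0,p_n]$. All these estimates are uniform in $t_1,t_2$.

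Let $i_0=\lfloor n/2\rfloor$ and $Z_n=\sum_{n/3<i\le i_0}(X_i-\bar X_{\rm mid})$, where $\bar X_{\rm mid}$ is the mean over the middle third. Then $Z_n/\sqrt n\Rightarrow N(0,1/12)$.

The value $S_{i_0}$ equals the interpolation of $S_{t_1}$ and $S_{t_2}$ minus the centred partial sum of the data on $(t_1,t_2]$. If both location errors are at most $B\sqrt n$, then at most $2B\sqrt n$ observations in this interval have mean different from one. Hence, uniformly,

$$
S_{i_0}\ge p_n-Z_n-2B\sqrt n-o_p(\sqrt n).
$$

Local minimality requires $S_{i_0}\le\lambda_n^*$. The normal limit is unbounded, so the hypothesis forces $(\lambda_n^*-p_n)/\sqrt n\to\infty$.

Now take $t_1=n/3+\lfloor B'\sqrt n\rfloor$ and $t_2=2n/3$. By (B.11), $\max_i|S_i|<\lambda_n^*$ with probability tending to one. Remark A.1 gives the required local minimizer.

(ii) At the constant fit $\bar X$, we have $S_i=\sum_{s\le i}(\bar X-X_s)$. Under $\theta^0=0$, the hypothesis implies that $|S_i|\le w_{n,i}$ for all $i$, with probability tending to one. Since $\operatorname{Var}S_i\ge2n/9$ on the middle third, $w_{n,i}/\sqrt n\to\infty$ uniformly there.

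Replace the given alternative by its average over the middle third. The resulting mean vector has bounded Euclidean norm, so its law is contiguous to the null law. The inequalities $|S_i|\le w_{n,i}$ therefore still hold with probability tending to one.

This averaging does not affect the joint law of the $S_i$ with $i\le n/3$ or $i\ge2n/3$. For the remaining indices, $\max|S_i|=O_p(\sqrt n)$ under the original alternative. Equalities have probability zero, so Remark A.1 applies. □

### B.3. Technical lemmas

**Lemma B.1.** *Under the assumptions of Theorem 3.1, $\mathbb P(\mathcal G)\ge1-\alpha$. Under (R3′), $\mathbb P(\mathcal G)\to1$ if $k$ and $A$ are fixed, $x=n^{1/11}$ and $\gamma^2\mu\to\infty$.*

**Proof.** Write $\mathcal N(I)=\|\sum_IY_i\|$, where the $Y_i$ are independent centred elements of a Banach space and $\|Y_i\|\le2(F_i+M)$.

We use the following standard fact [12, Example 19.7 and Corollary 19.35]. For a class that is Lipschitz in a bounded finite-dimensional parameter, with square-integrable envelope and Lipschitz constant, the expected supremum of a centred sum of $d$ i.i.d. terms is $O(\sqrt d)$. It gives $\mathbb E\mathcal N(I)\le C\sqrt{|I|}$.

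As observed in [15], the martingale differences of $\mathcal N(I)-\mathbb E\mathcal N(I)$ are bounded by $\|Y_i\|+\mathbb E\|Y_i\|$. Under (R3), it follows that

$$
\mathbb Ee^{t\mathcal N(I)}\le\exp(Ct\sqrt{|I|}+Ct^2|I|),\qquad0\le t\le1/C .
\tag{B.12}
$$

For large $C_0$, each inequality in (B.3) thus fails with probability at most $e^{-2x}$. The union bound is $n^2e^{-2x}\le\alpha/2$.

For (B.4), put $n_l=2^l\mu$ for $l\ge0$. It suffices that $\mathcal N(I)\le\gamma n_l/(2A)$ for every $l$ and every anchored interval of length at most $n_l$. On each side of an anchor, the norms of the partial sums form a submartingale. Doob's inequality, (B.12) and (3.1) bound the failure probability for one side and one $l$ by $\exp\{-\gamma^2n_l/(CA^2)\}$. The sum over $l$ and the $2k$ sides is at most $\alpha/2$ for large $A$.

Under (R3′), Burkholder's inequality gives $\mathbb E\mathcal N(I)^s=O(|I|^{s/2})$. So (B.3) fails with probability $O(n^2x^{-s/2})=o(1)$. Doob's second-moment inequality bounds the failure probability of (B.4) by $O\{kA^2/(\gamma^2\mu)\}=o(1)$. □

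The remaining lemmas hold on $\mathcal G$. Vectors in $\mathbb R^p$ are padded with zeros when paired with $N_i$.

**Lemma B.2.** *Let $I$ be an interval inside a true regime, let $s\in I$, and let $a_i$ be arbitrary vectors. If $e,e+1\in I$, let $I_e$ be the part of $I$ separated from $s$ by cutting between $e$ and $e+1$. Then*

$$
\Big|\sum_I\langle N_i(\hat\omega_i),a_i\rangle\Big|
\le\mathcal N(I)\|a_s\|+\sum_e\mathcal N(I_e)\big(\|a_{e+1}-a_e\|+\|a_e\|u_e\big).
\tag{B.13}
$$

*For an entire true regime $J$,*

$$
\Big|\sum_J\langle N_i(\hat\omega_i),a_i\rangle\Big|
\le\frac m4\sum_J\|a_i\|^2+\frac{C\gamma\lambda}{A}
+C\kappa\lambda\sum_{e,e+1\in J}\big(\|a_{e+1}-a_e\|+\|a_e\|u_e\big).
\tag{B.14}
$$

**Proof.** For each $i$, telescope $\langle N_i(\hat\omega_e),a_e\rangle$ from $e=s$ to $e=i$, and interchange the sums. The mean value theorem and $\|\hat\omega_{e+1}-\hat\omega_e\|=u_e$ give (B.13).

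Put $l=(\kappa\lambda)^2/x\ge A^2x$. Divide $J$ into $\lceil|J|/l\rceil$ blocks of nearly equal length. Their lengths lie in $[x,2l]$, so every subinterval of a block has $\mathcal N\le C\kappa\lambda$.

Apply (B.13) on each block $I$, choosing $s$ to minimize $\|a_s\|$. Its first term is at most

$$
C\Big(x\sum_I\|a_i\|^2\Big)^{1/2}\le\frac m4\sum_I\|a_i\|^2+Cx .
$$

By (B.1), $x$ times the number of blocks is at most $2\gamma\lambda/A$. Summation proves (B.14). □

**Lemma B.3.** *If (A.1) holds with the truth as comparison point, then*
$$
\|\hat\phi-\phi_0\|+\max_j\|\vartheta_j^*-\vartheta_j\|\le Cb/A .
$$
*In particular, $\hat\phi$ and all $\vartheta_j^*$ are interior, $\nabla_\theta L_j(\vartheta_j^*,\hat\phi)=0$, and $7b/4\le\delta_j^*\le3U/4$.*

**Proof.** Use (A.1), (R2) and (B.14) with $a_i=\hat\omega_i-(\theta_i^0,\phi_0)$. The last term of (B.14) is absorbed by $\sum_iw_iu_i$, while $\sum_jw_{\tau_j}\delta_j\le k\Lambda U$. Hence

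$$
n\|\hat\phi-\phi_0\|^2\le C(k+1)\Lambda U .
$$

Since $(k+1)\Delta\le n$, we get $\|\hat\phi-\phi_0\|^2\le C\gamma U/A\le Cb^2/A^2$. Finally, $\nabla L_j(\omega_0^{(j)})=0$, so strong convexity gives

$$
m\|\vartheta_j^*-\vartheta_j\|\le\|\nabla_\theta L_j(\vartheta_j,\hat\phi)\|\le M\|\hat\phi-\phi_0\| .\qquad\square
$$

**Lemma B.4.** *For any true change point $\tau$ and any reference levels,*

$$
V_{(\tau-d,\tau+d)}\ge\|c_+-c_-\|-\{2\mathcal E(d)/d\}^{1/2}.
\tag{B.15}
$$

*If $\|c_+-c_-\|\ge3b/2$, then $W_\tau\le16\gamma\mathcal E(h)/b^2$.*

**Proof.** By Cauchy–Schwarz, some $s\le d$ satisfies

$$
\|\hat\theta_{\tau+1-s}-c_-\|+\|\hat\theta_{\tau+s}-c_+\|\le\{2\mathcal E(d)/d\}^{1/2}.
\tag{B.16}
$$

The triangle inequality gives (B.15).

Put $d_0=\lfloor8\mathcal E(h)/b^2\rfloor+1$. If $d_0>h$, the second assertion follows from $W_\tau\le\gamma h$. Otherwise (B.15) gives $V_{(\tau-d_0,\tau+d_0)}\ge b$. At most $2(d_0-1)$ windows contain $\tau$ without containing this interval. □

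From now on, $(\hat\theta,\hat\phi)$ satisfies (A.1) for all feasible comparison points. For $1\le j\le k$ and $1\le i\le n$, define

$$
\psi_i=\min\Big\{1,\ \frac{3(i-\tau_{j-1})_+}{|J_j|},\ \frac{3(\tau_{j+1}-i)_+}{|J_{j+1}|}\Big\},\qquad T_j=\{i:\psi_i=1\}.
$$

The second entry is omitted if $j=1$, and the third if $j=k$. The intervals $T_j$ cover $[1,n]$. The next proof uses a cutoff, as in a Caccioppoli inequality, to prevent errors from accumulating over regimes.

**Lemma B.5.** *For $\tau=\tau_j$ and $(c_-,c_+)=(\vartheta_j^*,\vartheta_{j+1}^*)$,*

$$
\mathcal E(h)\le C\gamma^2h/A,\qquad V_{T_j}\le\delta_j^*+C\gamma/A<U .
\tag{B.17}
$$

*If $k=0$, then $\sum_iu_i<b$. In all cases, every $\hat\theta_i$ is interior, so (A.2) holds.*

**Proof.** Let $\theta^*$ be the step sequence with levels $\vartheta_1^*,\dots,\vartheta_{k+1}^*$ on the true regimes, and let $u_i^*$ be its increment norms. Put

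$$
v=\hat\theta-\theta^*,\qquad\chi_i=\psi_i^2,\qquad\mathcal H=\sum_i\chi_i\|v_i\|^2,\qquad\mathcal V=\sum_i\chi_iu_i .
$$

In (A.1), take $\theta_i'=\hat\theta_i-\chi_iv_i$ and $\phi'=\hat\phi$. This point is feasible by convexity, and

$$
u_i-u_i'\ge\chi_i(u_i-u_i^*)-|\chi_{i+1}-\chi_i|\,\|v_{i+1}\| .
$$

Since $\sum_i(\psi_{i+1}-\psi_i)^2\le C/\Delta$, we have

$$
G:=\sum_i|\chi_{i+1}-\chi_i|\,\|v_{i+1}\|\le C(\mathcal H/\Delta)^{1/2}+C/\Delta .
$$

Apply (B.14) on $J_j$ and $J_{j+1}$ with $a_i=\chi_iv_i$. Together with (R2) and (B.2), this gives

$$
\frac{3m}4\mathcal H+(1-C\kappa)\lambda\mathcal V\le(\lambda+W_\tau)\delta_j^*+C\Lambda G+C\gamma\lambda/A .
$$

By (B.1), $C\Lambda G\le m\mathcal H/8+C\gamma\lambda/A$. By Lemma B.4 and (T1), $W_\tau\delta_j^*\le16\mathcal H/A\le m\mathcal H/8$. Therefore

$$
\frac m2\mathcal H+(1-C\kappa)\lambda\mathcal V\le\lambda\delta_j^*+C\gamma\lambda/A .
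\tag{B.18}
$$

As $\kappa U=\gamma/A$, the bound on $V_{T_j}$ follows.

Next, (B.15) with $d=\lfloor\Delta/2\rfloor$ gives $\mathcal V\ge\delta_j^*-C(\mathcal H/\Delta)^{1/2}$. Substitution in (B.18) yields

$$
\mathcal H\le C\lambda^2/\Delta+C\gamma\lambda/A\le C\gamma^2h/A .
$$

This proves (B.17).

Choose $s$ as in (B.16) with $d=h$. The right side of (B.16) is then at most $C\gamma/\sqrt A$. For $\tau+1-s\le i\le\tau+s$, (B.17) implies

$$
\|\hat\theta_i-\vartheta_j^*\|+\|\hat\theta_i-\vartheta_{j+1}^*\|\le\delta_j^*+\gamma .
$$

Every point of this ellipsoid is within $\sqrt{\gamma U}\le b/\sqrt A$ of the segment joining its foci. The variation on the rest of $T_j$ is at most $C\gamma/\sqrt A$, so the remaining $\hat\theta_i$ are within $\gamma$ of a focus. Lemma B.3 and (R1) show that all these points are interior.

If $k=0$, use $\chi\equiv1$. Inequality (B.18) then holds with $\delta_j^*$ replaced by zero. It gives $\mathcal V\le C\gamma/A$ and $\|v_i\|\le(\mathcal H/n)^{1/2}+\mathcal V\le\gamma$, which proves the remaining claims. □

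**Lemma B.6.** *Let $\tau=\tau_j$, and let $c_-,c_+$ be within $\eta\gamma$ of $\vartheta_j^*,\vartheta_{j+1}^*$, respectively. Write $\mathcal E=\mathcal E(h)$. Suppose that $\tau$ is a nearest true change point to $i$, and put $d=|i-\tau|$. Then*

$$
W_i\ge\gamma\min(d,h)-8\gamma\mathcal E/b^2 .
\tag{B.19}
$$

*If $d\le h$, then*

$$
\|S_i-S_\tau\|\le C\sqrt{d\mathcal E}+C\eta\gamma(d+\mu).
\tag{B.20}
$$

*If also $u_i>0$, then*

$$
d\le C\{\mathcal E/\gamma^2+\Omega(u_i)/\gamma+\mu\}.
\tag{B.21}
$$

**Proof.** Let $d_0=\lfloor8\mathcal E/b^2\rfloor+1$. Inequality (B.19) is trivial if $d_0>\min(d,h)$. Otherwise (B.15) and (B.17) show that the variation on $T_j$ outside $(\tau-d_0,\tau+d_0)$ is at most $b/2+C\eta\gamma<b$.

Since $\Delta\ge Ah$, every window containing $i$ meets the sample only within $T_j$. Exactly $\min(h,d-d_0+1)$ of these windows avoid $(\tau-d_0,\tau+d_0)$, and all of them have $V_I<b$. This proves (B.19).

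By symmetry, suppose that $i>\tau$. For $\tau<s\le i$,

$$
\|\nabla_\theta L_{j+1}(\hat\omega_s)\|\le M\|\hat\theta_s-c_+\|+M\eta\gamma .
$$

For the noise, use (B.13) on $(\tau,i]$, with a constant unit vector and reference index $i$. All the intervals that occur are anchored, and the variation is at most $U\le2D$. The noise sum is therefore at most $C\gamma(d+\mu)/A$. This proves (B.20).

If $u_i>0$, then $w_i=\|S_i\|\le w_\tau+\|S_i-S_\tau\|$. Lemma B.4, (B.19) and (B.20) give

$$
\gamma d\le\Omega(u_i)+24\gamma\mathcal E/b^2+C\sqrt{d\mathcal E}+C\eta\gamma(d+\mu).
$$

Use $\gamma\le b$ and $C\sqrt{d\mathcal E}\le\gamma d/4+C\mathcal E/\gamma$ to obtain (B.21). □

**Lemma B.7.** *Every change point of $\hat\theta$ is within $h/2$ of a true change point. If $k\ge1$, the constant value $c_j$ of $\hat\theta$ on the central part of $J_j$ satisfies $\|c_j-\vartheta_j^*\|\le\eta\gamma$.*

**Proof.** Use the reference levels $\vartheta_j^*$. By (B.2), (B.17) and (B.21), there is no estimated change at a distance in $(h/2,h]$ from a true one.

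Let $I=(t,t']$ be obtained from $J_j$ by removing $h$ observations next to each true change point. At an end of the sample nothing is removed, and the corresponding partial sum $S_0$ or $S_n$ is zero. Lemmas B.4–B.6 give

$$
\max(\|S_t\|,\|S_{t'}\|)\le\lambda+C\eta\Lambda,\qquad
w_i\ge\lambda+(1-C/A)\Lambda\quad(t<i<t').
$$

For $k=0$, these bounds follow directly from Lemma B.5 and (B.2).

Let $\bar S_i$ interpolate linearly between $S_t$ and $S_{t'}$. Let $v_i=\hat\theta_i-\bar\theta$, where $\bar\theta$ is the average of $\hat\theta$ on $I$, and put $V=V_{(t,t')}$. Since $\sum_Iv_i=0$, summation by parts and (A.2) give

$$
\sum_I\langle g_i,v_i\rangle=-\sum_{t<i<t'}\langle S_i-\bar S_i,\xi_i\rangle\le-\Lambda V/2 .
$$

The expected-score part of the left side is nonnegative, by convexity and $\sum_Iv_i=0$. By (B.13) and $\|v_i\|\le\min(V,D)$, the noise part is at least $-C\Lambda V/A$. Hence $V=0$.

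Finally, for a true change point adjacent to $J_j$, at least $h/2$ terms of $\mathcal E(h)$ equal $\|c_j-\vartheta_j^*\|^2$. By (B.17), $\|c_j-\vartheta_j^*\|\le C\gamma/\sqrt A\le\eta\gamma$. □

**Lemma B.8.** *Let $u^*$ be the largest increment norm within $h/2$ of $\tau=\tau_j$. All changes in this cluster lie within distance*
$$
d_*=C_1(U/\gamma)\mu e^{Ku^*}
$$
*of $\tau$, where $C_1\ge1$ depends only on the model constants. Moreover, (B.5) holds.*

**Proof.** Now take the reference levels $(c_-,c_+)=(c_j,c_{j+1})$ from Lemma B.7. Write $\mathcal E=\mathcal E(h)$ and $d_i=|i-\tau|$.

On $I=(\tau,\tau+h]$, put $v_i=\hat\theta_i-c_+$, so that $v_{\tau+h}=0$. Summation by parts, Lemma B.4 and (B.19) give

$$
\sum_I\langle g_i,v_i\rangle=-\sum_{\tau<i<\tau+h}\langle S_i-S_\tau,\xi_i\rangle
\le\sum_{\tau<i<\tau+h}\Big\{\Omega(u^*)+\frac{24\gamma\mathcal E}{b^2}-\gamma d_i\Big\}u_i .
$$

For a lower bound, note that $\|\nabla_\theta L_{j+1}(c_+,\hat\phi)\|\le M\eta\gamma$ and $\sum_I\|v_i\|\le\sum_{\tau<i<\tau+h}d_iu_i$. Apply (R2), and bound the noise by (B.4) and (B.13) with reference index $\tau+h$. This yields

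$$
\sum_I\langle g_i,v_i\rangle\ge m\sum_I\|v_i\|^2-C\eta\gamma\sum_{\tau<i<\tau+h}(d_i+\mu)u_i .
$$

The same inequalities hold on the left of $\tau$. Add them and use $V_{T_j}\le U$. For large $A$,

$$
m\mathcal E\le U\{\Omega(u^*)+\gamma\mu\}+24\gamma U\mathcal E/b^2 .
$$

The last term is at most $24\mathcal E/A$. Since $u^*<U$, it follows that $\mathcal E\le CU\gamma\mu e^{Ku^*}$. Substitution in (B.21) proves the asserted radius.

Finally, $\Omega'(u^*)=K\gamma\mu e^{Ku^*}\le r$ and $K\ge AU/\gamma^2$. These give (B.5). □

## References

[1] Carlsson, M. (2019). On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.* **183** 66–84.

[2] Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.* **74** 653–684.

[3] Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* **46** 3217–3245.

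[4] He, H. and Severini, T.A. (2010). Asymptotic properties of maximum likelihood estimators in models with multiple change points. *Bernoulli* **16** 759–779.

[5] Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96** 339–355.

[6] Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R.J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

[7] Malek-Mohammadi, M., Rojas, C.R. and Wahlberg, B. (2016). A class of nonconvex penalties preserving overall convexity in optimization-based mean filtering. arXiv:1604.06589.

[8] Ng, C.T., Lee, W. and Lee, Y. (2018). Change-point estimators with true identification property. *Bernoulli* **24** 616–660.

[9] Nikolova, M. (2005). Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. *Multiscale Model. Simul.* **4** 960–991.

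[10] Rojas, C.R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

[11] Selesnick, I.W. and Chen, P.-Y. (2013). Total variation denoising with overlapping group sparsity. In *Proc. IEEE ICASSP*.

[12] van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge Univ. Press.

[13] Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

[14] Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electron. J. Stat.* **14** 1917–1961.

[15] Yurinskii, V.V. (1976). Exponential inequalities for sums of random vectors. *J. Multivariate Anal.* **6** 473–499.

[16] Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* **11** 1081–1107.

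[17] Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36** 1509–1533.
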